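# Spheres of uniformly curved spaces embed uniformly in Hilbert space, but excluding expanders is not enough

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error bounds for common fixed points of finitely many coordinate permutations are studied for functions with values in a real Banach space $E$. The bounds that compare one permutation with the others carry over from Hilbert space to $E$, in a uniform qualitative form, exactly when the unit sphere of $E$ embeds uniformly in a Hilbert space. It follows that the sphere of every uniformly curved space has such an embedding, which answers a recent question. A separable, uniformly convex and uniformly smooth space $E$ is then constructed for which every expander sequence is an $E$-expander, although its sphere has no uniform embedding in a Hilbert space. This space is fully curved with respect to real matrices.

**MSC:** 46B80; 46B20; 47H09; 05C48

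**Keywords:** common fixed point; error bound; uniform embedding; uniformly curved space; expander

## 1 Introduction and preliminaries

Throughout, $E$ is a real Banach space with closed unit ball $B_E$ and unit sphere $S_E$. When $E$ is smooth, $J$ denotes its normalized duality mapping, and

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$

is Alber's functional [1]. Suppose that $E$ is also uniformly convex. The generalized projection $\Pi_Cx$, which minimizes $\phi(\cdot,x)$ over a nonempty closed convex set $C$, satisfies

$$\phi(z,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(z,x),\quad\forall z\in C.\tag{1.1}$$

On bounded sets, $\phi(x,y)$ and $\|x-y\|$ tend to zero together [2]. By homogeneity, for every $a>0$ there is $C_a$ such that

$$\|x-y\|^2\le a\bigl(\|x\|^2+\|y\|^2\bigr)+C_a\phi(x,y),\quad\forall x,y\in E.\tag{1.2}$$

Projection methods in Banach spaces, such as the monotone projection algorithm of Wu and Sun [3], use $\phi$ in place of a squared Hilbert distance to drive finitely many residuals $\|x-T_ix\|$ to zero. Two questions lie behind this approach. When does a change of variables turn $\phi$, up to uniform equivalence, into an actual squared Hilbert distance? When do the conclusions drawn from small residuals in Hilbert space remain valid in $E$?

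Recall that a mapping between metric spaces is a *uniform embedding* iff it is injective and both it and its inverse are uniformly continuous. The first question thus asks when $B_E$ embeds uniformly in a Hilbert space. We study the second for a class of mappings that makes sense for all spaces at once.

Let $V$ be a finite set with the uniform probability. A *permutation operator* on $L^2(V;E)$ is a mapping $Tx=x\circ\pi$, where $\pi$ permutes $V$. It is a linear isometry, and it is quasi-$\phi$-nonexpansive when $E$ is smooth. A *system* consists of permutation operators $T_1,\dots,T_N$ and weights $\alpha_i>0$ with sum $1$. Its residual is

$$R(x)=\Bigl(\sum_{i=1}^N\alpha_i\|x-T_ix\|^2\Bigr)^{1/2}.$$

Averaging $x$ over the orbits of the system gives a common fixed point $\bar x$. We consider two kinds of scalar error bound, with $K\ge1$. The first controls another permutation operator $T_0$:

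$$\|f-T_0f\|\le K\,R(f),\quad\forall f\in L^2(V;\mathbb R).\tag{1.3}$$

The second controls the distance to the common fixed point set:

$$\|f-\bar f\|\le K\,R(f),\quad\forall f\in L^2(V;\mathbb R).\tag{1.4}$$

Both extend coordinatewise to Hilbert-valued functions. To each system we attach the symmetric stochastic matrix $W=\frac12I+\frac14\sum_i\alpha_i(T_i+T_i^{-1})$. On scalar functions,

$$0\le W\le I,\qquad\langle(I-W)f,f\rangle=\tfrac14R(f)^2.\tag{1.5}$$

The normalized adjacency matrix of a regular graph is a convex combination of permutation matrices. It therefore gives a system in which $R(x)^2$ is the mean of $\|x(u)-x(v)\|^2$ over the edges. Connected $d$-regular graphs with sizes tending to infinity form an *expander sequence* iff (1.4) holds with a common constant. They form an *$E$-expander* iff the same is true for $E$-valued functions. An $E$-expander does not embed coarsely in $E$.

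A real square matrix is *fully contractive* iff its absolute row and column sums are at most $1$. Following Pisier [4], let $\Delta_E(\varepsilon)$ be the supremum of the norms on $L^2(V;E)$ of the fully contractive matrices whose norm on $L^2(V;\mathbb R)$ is at most $\varepsilon$. Here $V$ ranges over all finite sets. The space $E$ is *uniformly curved* iff $\Delta_E(\varepsilon)\to0$ as $\varepsilon\to0$. It is *fully curved* iff $\Delta_E(\varepsilon)<1$ for every $\varepsilon<1$.

**Remark 1.1** Uniform embeddings of spheres in Hilbert space are known for spaces with an unconditional basis and finite cotype [5], and for uniformly convex complex interpolation spaces with a Hilbert endpoint [6]. Bi-Hölder embeddings were recently obtained in [7] when $\Delta_E$ decays like a power. It is asked there whether the sphere of every uniformly curved space embeds uniformly in a Hilbert space.

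**Remark 1.2** Ozawa [8] showed that a uniform embedding of $B_E$ in Hilbert space prevents expanders from embedding coarsely in $E$. A superreflexive space whose sphere has no such embedding was recently constructed in [9], with expanders as the obstruction. For coarse embeddings of general metric spaces, Arzhantseva and Tessera [10] showed that expanders are not the only obstruction.

In this paper, we show that the two questions above have the same answer for the bounds (1.3), and we deduce a positive answer to the question in [7]. Our main construction is a uniformly convex space to which all the bounds (1.4) carry over, while the bounds (1.3) do not. Hence the converse of Ozawa's theorem fails, even for uniformly convex spaces. The following known results will be used.

**Lemma 1.3** [11] *For every Hilbert space $H$ there is a mapping $G$ from $H$ into the unit sphere of a Hilbert space such that $\|Gx-Gy\|^2=2-2e^{-\|x-y\|^2}$.*

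**Lemma 1.4** [12] *Let $Z_0$ be a subset of a metric space $(Z,d)$, and let $h$ map $Z_0$ into a Hilbert space with $\|h(u)-h(v)\|^2\le Cd(u,v)$. Then $h$ extends to $Z$ with the same inequality.*

**Lemma 1.5** [13, 14] *If $\sup_{x,y\in S_E}\min\{\|x+y\|,\|x-y\|\}<2$, then $E$ has an equivalent norm which is uniformly convex and uniformly smooth.*

**Lemma 1.6** [15, 16] *The oriented edges of a finite connected simple cubic graph can be labelled by cube roots of unity $\sigma(u,v)=\overline{\sigma(v,u)}$ so that every eigenvalue of the Hermitian matrix $\sigma$, which is zero off the edges, is at most $2\sqrt2$.*

## 2 Main results

**Theorem 2.1** *For a real Banach space $E$, the following statements are equivalent.*

(a) *$S_E$ embeds uniformly in a Hilbert space.*

(b) *For all $K\ge1$ and $\delta>0$ there is $\eta=\eta(K,\delta)>0$ such that, whenever a system and a permutation operator $T_0$ satisfy* (1.3), *every $x\in L^2(V;E)$ with $\|x\|\le1$ and $R(x)\le\eta$ satisfies $\|x-T_0x\|\le\delta$.*

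(c) *There are a mapping $M$ from $B_E$ into a Hilbert space and a nondecreasing function $g$, positive on $(0,2]$, such that*

$$g(\|x-y\|)\le\|Mx-My\|^2\le\|x-y\|,\quad\forall x,y\in B_E.$$

*Proof* Clearly (c) implies (a). The remaining implications take three steps.

Step 1. Show that (a) implies (b).

By Lemma 1.3, we may assume that the embedding $M$ takes values in a Hilbert sphere. Extend it to $E$ by positive homogeneity. For unit vectors $u,v$ of any normed space and $s\ge t\ge0$,

$$\|su-tv\|\le(s-t)+t\|u-v\|\le3\|su-tv\|.$$

Hence, for every $a>0$, there is $C'_a$ such that, for all $x,y\in E$,

$$\|Mx-My\|\le a\|x\|+C'_a\|x-y\|,\qquad\|x-y\|\le a\|x\|+C'_a\|Mx-My\|.$$

Let $x\in L^2(V;E)$ with $\|x\|\le1$. Applying (1.3) to $M\circ x$ gives

$$\|x-T_0x\|\le a+C'_aK\bigl(b+C'_bR(x)\bigr),\quad\forall a,b>0.$$

Choose $a$, then $b$, then $\eta$ sufficiently small.

Step 2. Show that (b) gives a separating mapping at each scale.

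Fix $\delta>0$ and put $t=\min\{\delta/2,\eta(140,\delta/2)\}$. Let $B_0\subset B_E$ be finite. Call a pair $(e,e')$ of its points *far* if $\|e-e'\|\ge\delta$, and *near* if $0<\|e-e'\|\le t$. We claim that some Hilbert-valued mapping $f$ on $B_0$ satisfies

$$\|f(e)-f(e')\|>1\ \text{ on far pairs},\qquad\|f(e)-f(e')\|<2^{-4}\ \text{ on near pairs}.\tag{2.1}$$

Suppose not. Among symmetric matrices with zero diagonal, consider the convex cone of squared Hilbert distances. It misses the open convex set of matrices with entries greater than $1$ on far pairs and less than $2^{-8}$ on near pairs. A separating functional has the form $\mu-\nu$, where $\mu,\nu\ge0$ are symmetric measures on the far and near pairs, respectively. It is nonpositive on the cone, and the total masses satisfy $|\mu|\ge2^{-8}|\nu|$. Thus $\mu\ne0$, and testing on an injective function gives $\nu\ne0$.

After normalization and a small perturbation within the supports, $\mu$ and $\nu$ are symmetric rational probability measures with

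$$\sum\mu(e,e')|h(e)-h(e')|^2\le2^{10}\sum\nu(e,e')|h(e)-h(e')|^2,\quad\forall h:B_0\to\mathbb R.\tag{2.2}$$

Let $Q$ be a common denominator. Put $V_\mu=\{(e,e',k):1\le k\le Q\mu(e,e')\}$, define $V_\nu$ likewise, and let $V$ be their disjoint union. Let $T_0$ exchange $e$ and $e'$ on $V_\mu$ and fix $V_\nu$. Let $T_1$ exchange them on $V_\nu$ and fix $V_\mu$, with $\alpha_1=1/2$. Let $T_2,\dots,T_N$ come from all permutations of $V$ that preserve the first coordinate, with equal weights.

For a scalar function $f$ on $V$, the average $h$ of $T_2f,\dots,T_Nf$ depends only on the first coordinate. Both $\|f-h\|$ and $\|f-T_1f\|$ are at most $\sqrt2R(f)$. By (2.2), $\|h-T_0h\|\le32\|h-T_1h\|$. Therefore

$$\|f-T_0f\|\le2\|f-h\|+32\bigl(\|f-T_1f\|+2\|f-h\|\bigr)\le140R(f).$$

However, $x(e,e',k)=e$ satisfies $\|x\|\le1$, $R(x)\le t$ and $\|x-T_0x\|\ge\delta/\sqrt2$. This contradicts (b) and proves the claim.

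Step 3. Show that (b) implies (c).

Let $f$ satisfy (2.1) and put $f_1=G\circ f$. Far pairs have images at distance at least $1$, and all pairs satisfy

$$\|f_1(e)-f_1(e')\|^2\le2^{-7}+2\|e-e'\|/t.$$

On a maximal $2^{-8}t$-separated subset of $B_0$, the right side is at most $4\|e-e'\|/t$ for $e\ne e'$. By Lemma 1.4, the restriction of $f_1$ to this subset has an extension $h$ to $B_0$ with

$$\|h(e)-h(e')\|^2\le4\|e-e'\|/t.$$

Comparison with a nearest point of the subset gives $\|h(e)-f_1(e)\|\le1/4$. So $h$ separates far pairs by at least $1/2$.

Denote by $t_j,h_j$ the objects obtained for $\delta=2^{-j}$, and put

$$M=\bigoplus_{j\ge1}(2^{-j-2}t_j)^{1/2}\bigl(h_j-h_j(0)\bigr),$$

where we assume $0\in B_0$. Then $\|Me-Me'\|^2\le\|e-e'\|$. Moreover, $\|Me-Me'\|^2\ge2^{-j-4}t_j$ whenever $\|e-e'\|\ge2^{-j}$. These bounds do not depend on $B_0$. Taking an ultraproduct over the finite subsets of $B_E$ proves (c). □

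**Theorem 2.2** *Let $E$ be a uniformly curved Banach space. Then $B_E$ and $S_E$ embed uniformly in a Hilbert space.*

*Proof* Assume (1.3), and put $U=\frac12(I-T_0)W^n$. This matrix is fully contractive. For scalar $f$, (1.5) gives

$$\|Uf\|^2\le K^2\langle(I-W)W^{2n}f,f\rangle\le\frac{K^2}{n}\|f\|^2.$$

For $x\in L^2(V;E)$, we have $\|x-W^nx\|\le n\|x-Wx\|\le nR(x)/2$. Consequently,

$$\|x-T_0x\|\le2\|Ux\|+2\|x-W^nx\|\le2\Delta_E\bigl(K/\sqrt n\bigr)\|x\|+nR(x).$$

Choose $n$ with $\Delta_E(K/\sqrt n)\le\delta/4$, and put $\eta=\delta/(2n)$. This verifies Theorem 2.1(b). □

**Remark 2.3** Theorem 2.2 answers the question in [7]. Its proof combines Lemma 1.4 with two known devices. The separation argument is the duality used for coarse embeddings by Ostrovskii [17] and Tessera [18]. The use of $\Delta_E$ on powers of an averaging operator goes back to Lafforgue; see [4, Section 3] and also [10].

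**Theorem 2.4** *There is a separable, uniformly convex and uniformly smooth real Banach space $E$ with the following properties.*

(i) *There is a constant $C$ such that every system satisfying* (1.4) *satisfies*

$$\|x-\bar x\|\le CK^2R(x),\quad\forall x\in L^2(V;E).$$

*In particular, every expander sequence is an $E$-expander.*

(ii) *$E$ is fully curved with respect to real matrices.*

(iii) *$S_E$ does not embed uniformly in a Hilbert space. Indeed, statement* (b) *of Theorem* 2.1 *fails with $N=3$ and $K=6$.*

*Proof* We build finite-dimensional complex spaces $X_n$ with two features. Uniformly continuous Hilbert-valued mappings cannot distinguish certain vectors $x$ from $e^{2\pi i/3}x$. A cubic mapping nevertheless distinguishes every $x\ne0$ from $-x$.

Put $\theta=10^{-3}$. An integer $n\ge2$ is fixed in Steps 1–5. In these steps, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to counting measure.

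Step 1. Construct nearly equal Hilbert norms on the cubic tree.

Choose $\gamma\in(0,1/3)$ and $\rho\in(1/2,1)$ such that

$$3\gamma+\bigl((1+3\gamma)^2-(1+3\gamma)^{-2}\bigr)^{1/2}\le\theta,\qquad(1-\rho^2)^{-1}>n^2.$$

Let $\psi$ map the unit disc conformally onto the open rhombus with vertices $\pm\rho,\pm i\gamma$. It extends continuously to the closed disc, and we normalize it by $\psi(0)=0$ and $\psi(1)=\rho$. For $|w|=1$, put

$$b(z,w)=(1-zw)(1-z\bar w)^{-1}.$$

On the closed rhombus, $|z|\le\rho$ and $|\operatorname{Im}z|\le\gamma(1-|\operatorname{Re}z|)$. Hence $(1-zw)/(1-w\operatorname{Re}z)$ is within $\gamma$ of $1$. Since $|b(\operatorname{Re}z,w)|=1$, we obtain

$$|b(z,w)-b(\operatorname{Re}z,w)|\le\frac{2\gamma}{1-\gamma}\le3\gamma.\tag{2.3}$$

Let $\mathcal K$ be the complex $L^2$ space of the unit circle. Let $F\subset\mathcal K$ consist of the analytic polynomials of degree less than $m$, where $m$ is chosen below. Compression of multiplication operators to $F$ is a contractive unital homomorphism on the disc algebra. Let $\zeta$ be the compression of multiplication by $\psi$, and let $\beta$ be multiplication by $\operatorname{Re}\psi$ on $\mathcal K$. Then $\zeta^m=0$, $\beta$ is self-adjoint, and $\|\zeta\|,\|\beta\|\le\rho$.

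For $f\in F$, the vector $b(\zeta,w)f$ is the orthogonal projection of $b(\psi,w)f$ onto $F$. By (2.3), $\|b(\psi,w)f\|\le(1+3\gamma)\|f\|$. Also $\|b(\zeta,w)f\|\ge(1+3\gamma)^{-1}\|f\|$, because $b(\zeta,w)^{-1}=b(\zeta,\bar w)$. Pythagoras' theorem and (2.3) now give

$$\|b(\zeta,w)f-b(\beta,w)f\|\le\theta\|f\|,\quad\forall f\in F.\tag{2.4}$$

Let $\mathcal T$ be the infinite cubic tree. An end $\omega$ assigns to each vertex a parent, namely its neighbour in the direction of $\omega$. Let $(P_\omega y)(v)$ be the sum of $y$ over the two children of $v$. This operator has norm $1$ on $\ell_1$ and norm $\sqrt2$ on $\ell_2$. For $F$-valued functions on $\mathcal T$, put

$$Z_\omega=(I-\zeta P_\omega)^{-1}=\sum_{j<m}\zeta^jP_\omega^j,\qquad\Theta_\omega=(I-\beta P_\omega)Z_\omega.$$

Both operators move supports by at most $m$. For finitely supported $y$, define

$$p_\omega(y)=\|Z_\omega y\|_2,\qquad p(y)=\sup_\omega p_\omega(y).$$

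The norm $p$ is invariant under automorphisms of $\mathcal T$. With $\Lambda=\sum_{j<m}2^{j/2}$, we have

$$\tfrac13\|y\|_2\le p_\omega(y)\le p(y)\le\Lambda\|y\|_2.\tag{2.5}$$

For finitely supported $h:\mathcal T\to\mathcal K$, set

$$\|h\|_*^2=\sum_{u,v}\bigl\langle(I-\beta^2)^{-1}\beta^{d(u,v)}h(u),h(v)\bigr\rangle.\tag{2.6}$$

Summing a geometric series along the common part of two rays shows that $\|h\|_*=\|\sum_{j\ge0}\beta^jP_\omega^jh\|_2$ for every end $\omega$. We claim that

$$\|\Theta_\omega y\|_*=p_\omega(y),\qquad\|\Theta_\omega y-\Theta_{\omega'}y\|_*\le\theta p_\omega(y).\tag{2.7}$$

The equality follows by telescoping. For the inequality, let $(v_j)_{j\in\mathbb Z}$ be the line from $\omega'$ to $\omega$. Let $\mu$ stand for either $\zeta$ or $\beta$, and put

$$z=\sum_{j\ge0}\mu^jP_\omega^jh,\qquad z'=\sum_{j\ge0}\mu^jP_{\omega'}^jh.$$

A vertex off the line has the same descendants for both ends, so $z=z'$ there. On the line,

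$$z(v_j)-\mu z(v_{j-1})=z'(v_j)-\mu z'(v_{j+1}).$$

Thus $z'$ arises from $z$ by applying the Fourier multiplier $b(\mu,w)$ on the line. The choices $(\mu,h)=(\zeta,y)$ and $(\mu,h)=(\beta,\Theta_\omega y)$ both give $z=Z_\omega y$. The distance between the two resulting functions $z'$ is $\|\Theta_\omega y-\Theta_{\omega'}y\|_*$. So (2.4) and Plancherel's theorem prove (2.7). In particular,

$$p(y)\le(1+\theta)p_\omega(y).\tag{2.8}$$

Let $e\in F$ be the unit vector whose $m$ coefficients all equal $m^{-1/2}$. Since $|e|^2$ is the Fejér kernel and $\psi(1)=\rho$, we have $\|(\zeta-\rho)e\|\to0$ as $m\to\infty$. For any end $\omega$ and adjacent vertices $u,v$, it follows that

$$p_\omega(1_ue)^2=\sum_j\|\zeta^je\|^2\to\frac1{1-\rho^2},$$

$$p_\omega(1_ue-1_ve)^2=1+\sum_j\|\zeta^j(\zeta-I)e\|^2\to1+\frac{1-\rho}{1+\rho}.$$

We fix $m$ so large that

$$p(1_ue)\ge n,\qquad p(1_ue-1_ve)\le2.\tag{2.9}$$

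Step 2. Choose the scales and a finite graph.

Put $\kappa=\theta/(2\Lambda)$, choose an integer $L\ge3\kappa^{-4}$, and let $\tau_1=1$. For $s=1,\dots,L$, proceed as follows. Put $k_s=2/\tau_s$ and $L_s=Lk_s^2$. Choose an integer $r_{s,1}\ge2m$ with

$$36m^2k_s^2\rho^{r_{s,1}-2m}\le\theta^2(1-\rho^2).\tag{2.10}$$

Put $r_{s,t+1}=3r_{s,t}+4m$ for $1\le t\le L_s$. Then choose $\tau_{s+1}<\tau_s$, the reciprocal of an integer, such that

$$\tau_{s+1}k_s3^{r_{s,L_s+1}+1}\le\kappa^2.\tag{2.11}$$

An *index* is a pair $\iota=(s,t)$ with $s\le L$ and $t\le L_s$. Its weight is $\lambda_\iota=1/(LL_s)$, and these weights sum to $1$. When an index is understood, we write $r=r_{s,t}$ and $r'=r_{s,t+1}$. Put $\ell=10\max_sr_{s,L_s+1}$.

Take a finite connected cubic graph $\Gamma_0$ of girth greater than $\ell$. Consider the pairs $(u_0,A)$, where $u_0$ is a vertex and $A$ is a set of edges of $\Gamma_0$. Join $(u_0,A)$ to $(v_0,A\triangle\{u_0v_0\})$ for every edge $u_0v_0$. Let $\Gamma$ be a connected component of this graph, with vertex set $V$ and distance $d$. It is cubic and bipartite, and its girth exceeds $\ell$.

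For $u=(u_0,A)$ and $v=(v_0,A')$ in $V$, put $D(u,v)=|A\triangle A'|$. Then

$$\min\{D,\ell\}=\min\{d,\ell\}.\tag{2.12}$$

Indeed, $D\le d$. If $D(u,v)<\ell$, then $A\triangle A'$ is a forest whose boundary modulo $2$ is $u_0+v_0$. It is therefore a path from $u_0$ to $v_0$, possibly empty, and it lifts to a path from $u$ to $v$.

For $-1\le a\le1$, the kernel $a^{D(u,v)}$ is positive semidefinite, being a product of such kernels on two points. Hence (2.6), with $D$ in place of $d$, defines a Hilbert seminorm on $\mathcal K^V$. Let $\mathcal H$ be the associated complex Hilbert space. Finally, label $\Gamma$ by $\sigma$ as in Lemma 1.6.

Step 3. Define the space $X_n$.

Let $q:\mathcal T\to\Gamma$ be the universal covering. It is isometric on balls of radius at most $\ell/4$. Choose a function $\chi$ on $\mathcal T$, with values in the cube roots of unity, such that $\chi(v)=\chi(u)\overline{\sigma(qu,qv)}$ for adjacent $u,v$. For $y\in F^V$, put $\tilde y=\chi\cdot(y\circ q)$. A deck transformation multiplies $\tilde y$ by a constant cube root of unity.

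A nonempty set $C\subset V$ of diameter at most $\ell/10$ has isometric lifts $\hat C\subset\mathcal T$, and any two differ by a deck transformation. If $y$ is supported in $C$, put $\hat y=\tilde y1_{\hat C}$. The number $p(y):=p(\hat y)$ does not depend on these choices.

For an index $\iota$ and $c\in V$, define

$$p_c^\iota(y)=\sup_\omega\|1_{B(\hat c,r+m)}Z_\omega\tilde y\|_2,$$

where $q\hat c=c$. This seminorm is independent of $\hat c$ and depends only on the values of $y$ in $B(c,r+2m)$. Put

$$\|y\|_\iota^2=\max_{\mathcal C}\sum_{c\in\mathcal C}p_c^\iota(y)^2,$$

where $\mathcal C$ ranges over the sets of at most $k_s$ vertices with mutual distances greater than $r'$. The balls $B(c,r+2m)$, $c\in\mathcal C$, are disjoint. So (2.5) yields

$$\|y\|_\iota\le\Lambda\max_B\|y1_B\|_2\le\Lambda\|y\|_2,\tag{2.13}$$

where $B$ ranges over the unions of at most $k_s$ balls of radius $r+2m$. Let $X_n$ be $F^V$ with the norm

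$$\|y\|^2=\|y\|_2^2+\sum_\iota\lambda_\iota\|y\|_\iota^2.$$

Call $A\subset V$ *$\iota$-clustered* if $|A|\le k_s$ and no distance between its points lies in $(r,r']$. Such a set splits into *clusters* of diameter at most $r$, at mutual distances greater than $r'$. If $y$ is supported in such a set, then

$$\|y\|_\iota^2=\sum_Cp(y1_C)^2,\tag{2.14}$$

where $C$ runs over the clusters. To see this, note that each ball $B(c,r+2m)$ meets at most one cluster, and each cluster meets at most one of the balls with $c\in\mathcal C$. If the ball meets $C$, then $p_c^\iota(y)\le p(y1_C)$. If it meets no cluster, then $p_c^\iota(y)=0$. Choosing one centre in each cluster gives equality.

A vertex or an edge is a single cluster for every index. By (2.9) and (2.14), the number $\|1_ue\|$ is independent of $u$, and

$$\|1_ue\|\ge n,\qquad\|1_ue-\sigma(u,v)1_ve\|\le3\quad\text{for adjacent }u,v.\tag{2.15}$$

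Step 4. Show that any two vectors of $X_n$ have an approximate Hilbert model.

Fix $\iota$, and let $y$ be supported in a set with at most $k_s$ points and diameter at most $r$. A *model* of $y$ is a vector $\xi=q_*\Theta_\omega\hat y\in\mathcal H$, for some lift and some end. Here $q_*$ transfers a function to $V$ along $q$. For a fixed lift and end, $\xi$ is linear in $y$. Models have the following properties.

(M1) $\|\xi\|\le p(y)\le(1+\theta)\|\xi\|$.

(M2) Two models $\xi,\xi'$ of the same function satisfy $\|\xi-z\xi'\|\le\theta\|\xi\|$ for some $z$ with $z^3=1$.

(M3) Models $\xi,\xi'$ of two functions whose supports are more than $r'$ apart satisfy $|\langle\xi,\xi'\rangle|\le\theta^2k_s^{-1}\|\xi\|\|\xi'\|$.

Indeed, (2.12) and (2.7) give $\|\xi\|=p_\omega(\hat y)$, so (M1) follows from (2.8). For (M2), move one lift onto the other by a deck transformation and apply (2.7). For (M3), use (2.5) to obtain

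$$\|\Theta_\omega\hat y\|_1\le2m\sqrt{k_s}\,\|y\|_2\le6m\sqrt{k_s}\,\|\xi\|.$$

By (2.12), the kernel defining $\mathcal H$ has norm at most $\rho^{r'-2m}/(1-\rho^2)$ between the supports of the two models. Now apply (2.10).

For $\|y\|\le1$, put $A_s(y)=\{v:\|y(v)\|^2>\tau_s\}$ and $y^s=y1_{A_s(y)}$. Then $|A_s(y)|\le1/\tau_s$. Fix $y_1,y_2$ in the unit ball of $X_n$. Call $\iota=(s,t)$ *good* if $A_s(y_1)\cup A_s(y_2)$ is $\iota$-clustered and

$$\|y_j^{s+1}-y_j^s\|_2\le\kappa,\quad j=1,2.$$

The last condition fails for at most $2\kappa^{-2}$ values of $s$. For each $s$, the clustering condition fails for at most $k_s^2$ values of $t$, since the intervals $(r_{s,t},r_{s,t+1}]$ are disjoint. Thus the bad indices have total weight at most

$$\frac2{\kappa^2L}+\frac1L\le\kappa^2.\tag{2.16}$$

For a good index, write $y_j-y_j^s=(y_j^{s+1}-y_j^s)+(y_j-y_j^{s+1})$. From (2.11) and (2.13),

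$$\|y_j-y_j^s\|_\iota\le2\Lambda\kappa=\theta.\tag{2.17}$$

For each good $\iota$ and each cluster $C$ of $A_s(y_1)\cup A_s(y_2)$, fix one lift and one end. Let $\xi_{j,\iota,C}$ be the resulting model of $y_j^s1_C$. Define vectors of a Hilbert direct sum by

$$Y_j=\Bigl(y_j,\ \bigl(\sqrt{\lambda_\iota}\,\xi_{j,\iota,C}\bigr)_{\iota\text{ good},\,C}\Bigr),$$

with the norm $\|\cdot\|_2$ on the first coordinate. For $\epsilon_1,\epsilon_2\in\{0,\pm1\}$, we have

$$\bigl|\,\|\epsilon_1y_1+\epsilon_2y_2\|-\|\epsilon_1Y_1+\epsilon_2Y_2\|\,\bigr|\le6\theta.\tag{2.18}$$

In fact, deleting the bad indices changes the first norm by at most $2\Lambda\kappa=\theta$. Replacing $y_j$ by $y_j^s$ in the good seminorms changes it by at most $2\theta$. The resulting number is at most $3$. By (2.14) and (M1), it lies between $\|\epsilon_1Y_1+\epsilon_2Y_2\|$ and $1+\theta$ times this quantity. This proves (2.18).

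If $\|y_1\|^2+\|y_2\|^2=1$, then (2.18) and the parallelogram law give

$$\bigl(\|y_1+y_2\|^2+\|y_1-y_2\|^2\bigr)^{1/2}\le\sqrt2+21\theta\le\tfrac32.$$

By homogeneity,

$$\|y_1+y_2\|^2+\|y_1-y_2\|^2\le\tfrac94\bigl(\|y_1\|^2+\|y_2\|^2\bigr),\quad\forall y_1,y_2\in X_n.\tag{2.19}$$

Step 5. Construct an odd Hilbert-valued mapping on $X_n$.

Define $\Phi:\mathcal H\to\mathcal H\otimes\mathcal H\otimes\mathcal H$ by

$$\Phi(\xi)=\frac{\xi\otimes\xi\otimes\xi}{\|\xi\|^2},\qquad\Phi(0)=0.$$

This mapping is odd and preserves norms. It is $5$-Lipschitz, by differentiation, and $|\langle\Phi\xi,\Phi\xi'\rangle|\le|\langle\xi,\xi'\rangle|$. Moreover, $\Phi(z\xi)=\Phi(\xi)$ when $z^3=1$, which removes the ambiguity in (M2).

Choose once and for all a lift and an end for every nonempty subset of $V$ of diameter at most $\ell/10$. Let $\|y\|=1$. If $A_s(y)$ is $\iota$-clustered, put $\Psi_\iota(y)=\sum_C\Phi(\xi_C)$. Here $C$ runs over the clusters of $A_s(y)$, and $\xi_C$ is the model of $y1_C$ given by these choices. Otherwise put $\Psi_\iota(y)=0$. Define

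$$\Psi(y)=\Bigl(y,\ \bigl(\sqrt{\lambda_\iota}\,\Psi_\iota(y)\bigr)_\iota\Bigr).$$

Then $\Psi(-y)=-\Psi(y)$.

Let $y_1,y_2$ be unit vectors, and use the notation of Step 4. For a good index, the clusters of $A_s(y_j)$ are its nonempty intersections with the clusters $C$ of $A_s(y_1)\cup A_s(y_2)$. Thus

$$\Psi_\iota(y_j)=\sum_C\eta_{j,\iota,C},$$

where $\eta_{j,\iota,C}$ is the image under $\Phi$ of some model of $y_j^s1_C$. By (M2),

$$\|\eta_{j,\iota,C}-\Phi(\xi_{j,\iota,C})\|\le5\theta\|\xi_{j,\iota,C}\|.$$

Form $Y'_j$ and $Y''_j$ from $Y_j$ by replacing each $\xi_{j,\iota,C}$ with $\eta_{j,\iota,C}$ and with $\Phi(\xi_{j,\iota,C})$, respectively. Then

$$\|Y'_j-Y''_j\|\le6\theta,\qquad\|Y''_j\|=\|Y_j\|,\qquad\|Y''_1-Y''_2\|\le5\|Y_1-Y_2\|.\tag{2.20}$$

For a good index, put $a_C=\|\eta_{1,\iota,C}\|+\|\eta_{2,\iota,C}\|$. Expand $\|\epsilon_1\Psi_\iota(y_1)+\epsilon_2\Psi_\iota(y_2)\|^2$. By (M3), the terms involving different clusters have total modulus at most

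$$\theta^2k_s^{-1}\Bigl(\sum_Ca_C\Bigr)^2\le\theta^2\sum_Ca_C^2.$$

Hence replacing the sums over clusters by orthogonal sums, at all good indices, changes the total norm by at most $\theta(\|Y'_1\|+\|Y'_2\|)\le3\theta$. The same expansion for a single vector gives $\|\Psi_\iota(y_j)\|\le2\Lambda$ at every index. By (2.16), the bad coordinates of each $\Psi(y_j)$ have norm at most $\theta$. Therefore

$$\bigl|\,\|\epsilon_1\Psi(y_1)+\epsilon_2\Psi(y_2)\|-\|\epsilon_1Y'_1+\epsilon_2Y'_2\|\,\bigr|\le5\theta.$$

Together with (2.18) and (2.20), this gives

$$\bigl|\,\|\Psi(y_1)\|-1\bigr|\le17\theta,\qquad\|\Psi(y_1)-\Psi(y_2)\|\le5\|y_1-y_2\|+47\theta.$$

Extend $\Psi$ by positive homogeneity. For all $y,y'\in X_n$, we obtain

$$0.9\|y\|\le\|\Psi(y)\|\le1.1\|y\|,\qquad\|\Psi(y)-\Psi(y')\|\le12\|y-y'\|+0.05\|y\|.\tag{2.21}$$

Step 6. Define $E$ and prove (i) and (ii).

Let $E$ be the $\ell_2$-sum of the spaces $X_n$, regarded as a real space. Inequality (2.19) passes to this sum. By Lemma 1.5, $E$ has an equivalent uniformly convex and uniformly smooth norm $|\cdot|$, which is the norm in the statement. Properties (i) and (iii) may be checked in the sum norm $\|\cdot\|$, since (i) and Theorem 2.1(b) are unaffected by renorming.

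Applying the mappings of Step 5 coordinatewise gives an odd mapping $\Psi$ from $E$ into a real Hilbert space. It still satisfies (2.21).

Let $(v,v')$ be a random pair whose coordinates are both uniform on a finite set, and let $x$ be an $E$-valued function on that set. Suppose that $f=\Psi\circ x$ satisfies $\mathbb E\langle f(v),f(v')\rangle\le\frac12\|f\|^2$. Then $\|f\|^2\le\mathbb E\|f(v)-f(v')\|^2$, and (2.21) yields

$$\|x\|\le15\bigl(\mathbb E\|x(v)-x(v')\|^2\bigr)^{1/2}.\tag{2.22}$$

To prove (i), we may work on one orbit at a time. Put $j=\lceil4K^2\rceil\le5K^2$. By (1.4) and (1.5), $W^j$ has norm at most $1/2$ on scalar functions of mean zero. The same is true of $W^j\otimes W^j$.

The function $(u,v)\mapsto\Psi(x(u)-x(v))$ is antisymmetric, so it has mean zero. Let $(u,u')$ and $(v,v')$ be the endpoints of independent stationary $W$-chains of length $j$. The triangle inequality gives $(\mathbb E\|x(u)-x(u')\|^2)^{1/2}\le jR(x)$. By Jensen's inequality and (2.22),

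$$\|x-\bar x\|\le\bigl(\mathbb E\|x(u)-x(v)\|^2\bigr)^{1/2}\le30jR(x)\le150K^2R(x).$$

This proves (i).

For (ii), let $U=U^+-U^-$ be a real fully contractive matrix on a finite set $\Omega$, with scalar norm at most $\varepsilon<1$. Choose a nonnegative matrix $U^0$ such that $U^++U^-+2U^0$ is doubly stochastic. The matrix

$$A=\begin{pmatrix}U^++U^0&U^-+U^0\\U^-+U^0&U^++U^0\end{pmatrix}$$

is doubly stochastic on $\Omega\times\{\pm1\}$. On functions that are odd in the second coordinate, $A$ and $A^*$ act as $U$ and $U^*$.

Let $x$ be such an odd $E$-valued function with $|x|=1$ in the $L^2$ norm, and put $y=Ax$. Choose $u$ uniformly, and then choose $v$ with probability $A(u,v)$. For the functional $\phi$ of the norm $|\cdot|$, we have $\mathbb E\phi(x(v),y(u))=1-|y|^2$. By (1.2),

$$\mathbb E|x(v)-y(u)|^2\le2a+C_a(1-|y|^2).$$

Choose $j$ with $\varepsilon^{2j}\le1/2$. Since $\Psi\circ x$ is odd, (2.22) applies to $j$ steps of the chain $A^*A$. Equivalence of the norms and the triangle inequality give

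$$c\le2j\bigl(2a+C_a(1-|y|^2)\bigr)^{1/2},$$

where $c>0$ depends only on $E$. For small $a$, this bounds $1-|y|^2$ below by a positive number depending only on $E$ and $\varepsilon$. Thus $\Delta_E(\varepsilon)<1$.

Step 7. Prove (iii).

Return to the graph $\Gamma$ and the labelling $\sigma$ that define $X_n$. On $V\times\{z:z^3=1\}$, join $(u,z)$ to $(v,z\sigma(u,v))$ for each edge $uv$. This graph is cubic and bipartite, so its edges split into three perfect matchings. Let $T_1,T_2,T_3$ be the corresponding permutation operators, with weights $1/3$. Let $T_0$ be induced by $(u,z)\mapsto(u,e^{2\pi i/3}z)$.

On the functions $zh(u)$ and $z^2h(u)$, the operator $T_1+T_2+T_3$ acts as $\sigma$ and $\bar\sigma$, respectively. Let $f_0$ be the average of a scalar function $f$ over $z$. By Lemma 1.6,

$$R(f)^2\ge\tfrac23(3-2\sqrt2)\|f-f_0\|^2,\qquad\|f-T_0f\|^2=3\|f-f_0\|^2.$$

So (1.3) holds with $K=6$. On the other hand, put $x(u,z)=z1_ue/\|1_ue\|\in X_n$. By (2.15),

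$$\|x\|=1,\qquad R(x)\le3/n,\qquad\|x-T_0x\|=\sqrt3.$$

Letting $n\to\infty$ shows that Theorem 2.1(b) fails. Hence $S_E$ has no uniform embedding in a Hilbert space. □

**Remark 2.5** Theorem 2.4 strengthens the conclusion of [9] by excluding all expanders. Several ingredients come from earlier work. The operators $(I-\zeta P_\omega)^{-1}$ adapt the uniformly bounded representations of Pytlik and Szwarc [19], and the kernel in (2.6) is Haagerup's [20]. The graph $\Gamma$ and identity (2.12) are due to Arzhantseva, Guentner and Špakula [21]. The obstruction in Step 7 is a form of the relative expansion of [10]. No priority is claimed for the general device of gluing local norms along a graph. The additional point here is the mapping $\Psi$, which excludes expanders from the whole linear span.

**Remark 2.6** By Theorem 2.4, uniform curvature cannot be replaced in Theorem 2.2 by full curvature with respect to real matrices. The restriction to real matrices in (ii) is needed for this example. The complex matrices $(\sigma/3)^j$ have scalar norm at most $(2\sqrt2/3)^j$, yet for fixed $j$ and large $n$ they almost fix the function $u\mapsto1_ue/\|1_ue\|$. We do not decide whether full curvature with respect to complex matrices forces a uniform embedding.

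Finally, we return to the monotone projection algorithm of [3], in the case of permutation operators and without equilibrium constraints.

**Corollary 2.7** *Let $E$ be uniformly convex and smooth. For a given system, generate $\{x_n\}$ in $L^2(V;E)$ by*

$$\begin{cases}\|x_0\|\le1,\quad C_1=L^2(V;E),\quad x_1=x_0,\\ y_n=J^{-1}\bigl(\tfrac12Jx_n+\tfrac12\sum_{i=1}^N\alpha_iJT_ix_n\bigr),\\ C_{n+1}=\{z\in C_n:\phi(z,y_n)\le\phi(z,x_n)\},\\ x_{n+1}=\Pi_{C_{n+1}}x_0.\end{cases}$$

*If $E$ is uniformly curved and* (1.3) *holds, then the number of indices $n$ with $\|x_n-T_0x_n\|>\delta$ is bounded in terms of $E$, $K$ and $\delta>0$ alone. If $E$ is the space of Theorem* 2.4 *and* (1.4) *holds, the same is true of the number of indices with $\|x_n-\bar x_n\|>\delta$.*

*Proof* The duality mapping of $L^2(V;E)$ acts pointwise, so (1.2) holds there with the constants of $E$. Since $\|y_n\|\le\|x_n\|$, every closed convex set $C_n$ contains $0$. From (1.1), we obtain

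$$\|x_n\|\le1,\qquad\sum_n\phi(x_{n+1},x_n)\le1.$$

Hence, for all but at most $1/\varepsilon$ indices,

$$\phi(x_{n+1},y_n)\le\phi(x_{n+1},x_n)\le\varepsilon.$$

For these indices, (1.2) gives $\|x_n-y_n\|\le\varepsilon'$, where $\varepsilon'\to0$ as $\varepsilon\to0$ at a rate depending only on $E$. The definition of $y_n$ yields

$$\tfrac12\phi(y_n,x_n)+\tfrac12\sum_{i=1}^N\alpha_i\phi(y_n,T_ix_n)=\|x_n\|^2-\|y_n\|^2\le2\varepsilon'.$$

Another application of (1.2) shows that $R(x_n)$ is uniformly small at these indices. The conclusions follow from Theorems 2.1, 2.2 and 2.4(i). □
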